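# On the Length of Cutting Plane Proofs for the Master Equality Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many Chvátal–Gomory cuts are needed to derive a facet of the Master Equality, Master Cyclic Group or Master Knapsack Polyhedron of order $n$ from its linear relaxation. We prove that $n^{O((\log\log n)^2)}$ cuts suffice.

The same bound holds for every valid inequality of a pure integer program with a fixed number of equations, at most $n$ nonnegative variables with or without upper bounds, and integer data of absolute value at most $n$. For bounded variables, known divide-and-conquer techniques give $n^{O(\log n)}$. The improvement rests on a container theorem for fractional solutions that are cheaper than all integer solutions.

It follows that, in any pure integer program, a master polyhedron cut from an integer row with coefficients and right-hand side bounded by $n$ can be replaced by $n^{O((\log\log n)^2)}$ Chvátal–Gomory cuts. Whether polynomially many suffice remains open.

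## 1 Introduction

The subject of this paper is the Master Equality Polyhedron (MEP) of order $n$,

$$K(n,r)=\mathrm{conv}\Big\{(x,y)\in\mathbb Z^n_+\times\mathbb Z^n_+:\ \sum_{i=1}^n ix_i-\sum_{i=1}^n iy_i=r\Big\},$$

where $0\le r\le n$. Among its faces are Gomory's Master Cyclic Group Polyhedron [16] and Aráoz's Master Knapsack Polyhedron [1]. Dash, Fukasawa and Günlük [9] characterized its nontrivial facets by subadditivity conditions, and later studied a version with several rows [10].

These polyhedra are studied because their facets give cutting planes for general integer programs. It is therefore natural to ask how much they add to ordinary rounding. The paper [9] ends by asking for interesting facets that come neither from lifted group facets nor from one round of mixed-integer rounding. The experiments in [11, 15] found that group and knapsack cuts often add little to mixed-integer rounding cuts.

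We consider the worst case, and count the Chvátal–Gomory (CG) cuts needed to derive one facet. There is a reason to expect this number to be large. The validity of a facet can be checked by dynamic programming in time polynomial in $n$ [18], using a table of statements of the form "if this partial sum equals $t$, then this partial cost is at least $f(t)$." Such statements are not linear inequalities, so a cutting plane proof has no obvious way to store and reuse them.

Our main result, Theorem 2.4, is that rounding nevertheless comes close to dynamic programming: $n^{O((\log\log n)^2)}$ cuts always suffice. The theorem applies to every pure integer program with a fixed number of equations whose number of variables and integer data are bounded by $n$. This includes 0/1 knapsack and subset sum problems with small weights. The coefficients of the derived inequality are arbitrary. The theorem concerns the existence of short derivations, and we do not analyze any particular rule for choosing cuts.

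Finite derivations exist by results of Chvátal [6] and Schrijver [21]. The general length bound of Cook, Coullard and Turán [7] for polytopes without integer points is exponential in the dimension. A recent polynomial bound on split rank [5] counts rounds, and a round may contain exponentially many cuts.

The closest earlier work is in proof complexity. Beame et al. [4] refuted Tseitin formulas in quasi-polynomial size by repeatedly branching on partial sums and halving the problem. Dadush and Tiwari [8] and Fleming et al. [14] converted such branching proofs into cutting plane proofs. Together with the bit scaling of Eisenbrand and Schulz [12], these ideas give $n^{O(\log n)}$ for our programs when the variables are bounded. We include that argument in Section 3, and know of no better previous bound.

Some restriction on the data is necessary. Filmus, Hrubeš and Lauria [13] found two inequalities with large coefficients and no common 0/1 solution that need exponentially many cuts to refute. At the other extreme, Lauria and Thapen [17] showed that rounding efficiently simulates semantic cutting plane proofs whose coefficients grow sufficiently slowly.

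Our proof is based on the following idea. If a relaxation has no integer point, then the variables that can move freely in it are unable to absorb rounding errors. This forces their columns to generate at most half as many sums as before. Repeating the argument produces a tree of sets of free variables, which we call containers, and a packing argument keeps the tree polynomial in size. The statement that a point is far from a container is one linear inequality, so it can be derived once and reused.

We borrow dissociated sets from additive combinatorics [23]. The packing argument is inspired by economic cap coverings [3], and the name "container" comes from [2, 20]. No theorem from these sources is needed.

Section 2 gives the basic operations on derivations and states the main result. Section 3 reduces the case of bounded variables to one proposition, which is proved in Sections 4 and 5. Section 6 treats unbounded variables. Section 7 applies the result to master polyhedra and general integer programs, and Section 8 lists open questions.

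## 2 Cutting plane proofs

All polyhedra are rational. We write $cx$ for an inner product, $e_i$ for a unit vector, and $x_I$ for the restriction of $x$ to an index set $I$. Logarithms are to base 2.

**Definition 2.1** *If $\alpha$ is an integer vector and $\alpha x\ge\beta$ is valid for a polyhedron $P$, then $\alpha x\ge\lceil\beta\rceil$ is a CG cut for $P$. A derivation with $k$ cuts is a sequence $P=P_0\supseteq\dots\supseteq P_k$ in which $P_j$ is obtained by adding one CG cut to $P_{j-1}$. It derives every inequality valid for $P_k$. It refutes $P$ if $P_k=\emptyset$.*

By convention, deriving $cx\ge+\infty$ means refuting $P$. Substituting affine functions with integer coefficients into a CG cut gives a CG cut, so we have the following.

**Observation 2.2** *Let $f$ be an affine map with integer coefficients such that $f(P')\subseteq P$. If $cx\ge\beta$ can be derived from $P$ with $k$ cuts, then $cf(x')\ge\beta$ can be derived from $P'$ with $k$ cuts. In particular, this holds when $f$ is the identity and $P'\subseteq P$.*

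For an integer vector $y$ and an integer $v$, we call $P\cap\{yx=v\}$ a *slice* of $P$. The next lemma is standard [7, 8, 21].

**Lemma 2.3** *Let $y$ be an integer vector and let $k,M\ge1$.*

*(i) Suppose that $yx\ge\alpha$ is valid for $P$, that $\beta\in\mathbb Z$, and that $[\alpha,\beta]$ contains at most $M$ integers. If the slice at each of them can be refuted with $k$ cuts, then $yx\ge\beta+1$ can be derived with $3Mk$ cuts.*

*(ii) If $yx$ takes at most $M$ integer values on $P$ and every slice can be refuted with $k$ cuts, then $P$ can be refuted with $3Mk$ cuts.*

**Proof.** For (i), first add $yx\ge\lceil\alpha\rceil$. Suppose that $yx\ge v$ is valid for the current polyhedron $P'$, where $v\in[\alpha,\beta]$ is an integer. By Observation 2.2, the slice of $P'$ at $v$ can be refuted with $k$ cuts.

If this slice is nonempty, let $\gamma x\ge\delta$ be the inequality rounded in the first cut. By linear programming duality, $(\gamma+\mu y)x\ge\delta+\mu v$ is valid for $P'$ for some $\mu$. As $yx\ge v$ on $P'$, we may increase $\mu$ to an integer. Rounding gives a CG cut for $P'$ that agrees with the given cut on the slice.

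We lift the cuts one at a time in this way until the slice is empty. The polyhedron is then empty, or the minimum of $yx$ over it exceeds $v$. One more cut gives $yx\ge v+1$. In total we use at most $1+M(k+1)\le3Mk$ cuts.

For (ii), apply (i) with $\alpha=\min_P yx$ and $\beta=\lfloor\max_P yx\rfloor$. ∎

We refer to (i) as *sweeping* $yx$ and to (ii) as *enumerating* $yx$. We can now state the main result.

**Theorem 2.4** *Fix $m\ge1$. Let*

$$P=\{x\in\mathbb R^N:\ Ax=b,\ 0\le x\le u\},\tag{1}$$

*where $A$ has $m$ rows, $N\le n$, the entries of $A$ and $b$ are integers of absolute value at most $n$, and $u_i\in\{1,\dots,n\}\cup\{\infty\}$. Every inequality valid for $P\cap\mathbb Z^N$ can be derived from $P$ with $n^{O((\log\log n)^2)}$ CG cuts. If $P\cap\mathbb Z^N=\emptyset$, then $P$ can be refuted with this many cuts.*

The proof occupies Sections 3–6. Throughout, implicit constants depend only on $m$.

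## 3 Programs with bounded variables

A *bounded program* consists of a system (1) with all $u_i$ finite, and a cost vector $c\in\mathbb Z^N$ with $\|c\|_\infty\le2^n$. Here we allow any $b\in\mathbb Z^m$. Let

$$V=(3n^3)^m,\qquad L=\lceil\log V\rceil+1,\qquad s=\lceil\log L\rceil .$$

The integer vectors $z$ with $\|z\|_1\le n^2$ give at most $V$ different vectors $Az$. The class of bounded programs grows with $n$, so we may assume that $L\ge2^{20}$. We make no attempt to optimize constants.

For a set $I$ of variables and $t\in\mathbb Z^m$, define

$$\mathrm{opt}_I(t)=\min\{c_Ix_I:\ A_Ix_I=t,\ 0\le x_I\le u_I,\ x_I\text{ integer}\},$$

with $\min\emptyset=+\infty$. Let $\mathrm{opt}$ be the optimal value of the whole program. For an integer $H\ge0$, let $P_H=\{x\in P:\sum_ix_i\le H\}$. Note that $P_{n^2}=P$.

Let $\mathrm{der}(H)$ be the least $k\ge1$ such that, for every bounded program, $cx\ge\mathrm{opt}$ can be derived from $P_H$ with $k$ cuts. Let $\mathrm{ref}(H)$ be the least $k\ge1$ such that, for every bounded program and integer $\theta<\mathrm{opt}$, the set $P_H\cap\{cx\le\theta\}$ can be refuted with $k$ cuts. Both functions are nondecreasing, and $\mathrm{der}(0)=1$.

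Deleting variables, or replacing $x_i$ by $u_i-x_i$, gives another bounded program. Observation 2.2 therefore implies the following.

**Observation 3.1** *Let $t\in\mathbb Z^m$ and let $v_i\in\{0,u_i\}$ for $i\in I$. Suppose that $A_Ix_I=t$ and $\sum_{i\in I}|x_i-v_i|\le H$ hold on a polyhedron $P'\subseteq P$. Then $c_Ix_I\ge\mathrm{opt}_I(t)$ can be derived from $P'$ with $\mathrm{der}(H)$ cuts.*

The next two lemmas are the scaling and halving arguments mentioned in the Introduction.

**Lemma 3.2** $\mathrm{der}(H)\le V^{O(1)}\,\mathrm{ref}(H)$.

**Proof.** If the program is infeasible, refute $P_H$ using $c=0$ and $\theta=0$. Otherwise let $c^k=\lfloor c/2^k\rfloor$, and let $\omega_k$ be the optimal value for the cost $c^k$. We derive $c^kx\ge\omega_k$ for $k=n+1,n,\dots,0$.

The entries of $c^{n+1}$ lie in $\{0,-1\}$, so $c^{n+1}x\ge-n^2$ is valid and $\omega_{n+1}\le0$. For $k\le n$, the vector $c^k-2c^{k+1}$ is a 0/1 vector. Hence the previous inequality implies $c^kx\ge2\omega_{k+1}$, and $\omega_k\le2\omega_{k+1}+n^2$. In each case we sweep $c^kx$ over at most $n^2$ values below $\omega_k$. Each slice is refuted with $\mathrm{ref}(H)$ cuts. ∎

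**Lemma 3.3** *If $1\le H\le n^2$, then $\mathrm{ref}(H)\le V^{O(1)}\,\mathrm{der}(\lfloor H/2\rfloor)$.*

**Proof.** Let $H'=\lfloor H/2\rfloor$ and $p_j=x_1+\dots+x_j$. Starting from $P_H\cap\{cx\le\theta\}$, we derive $p_j\ge H'+1$ for $j=N,\dots,0$ by sweeping $p_j$ over $0,\dots,H'$. The last inequality is a contradiction. For $j=N$, Observation 3.1 refutes each slice.

Let $j<N$, $I=\{1,\dots,j\}$ and $I'=\{j+2,\dots,N\}$. In a slice, the variables of $I$ sum to at most $H'$. So do those of $I'$, because $p_{j+1}\ge H'+1$. Enumerate $x_{j+1}$ and the $m$ entries of $t=A_Ix_I$. This costs a factor $V^{O(1)}$ and also fixes $t'=A_{I'}x_{I'}$. Two applications of Observation 3.1 give

$$cx\ge\mathrm{opt}_I(t)+c_{j+1}x_{j+1}+\mathrm{opt}_{I'}(t')\ge\mathrm{opt}>\theta,$$

which completes the refutation. ∎

These lemmas give $\mathrm{der}(n^2)\le n^{O(\log n)}$. Our key step reduces $H$ by a much larger factor, still at polynomial cost.

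**Proposition 3.4** *If $L^{80s}\le H\le n^2$, then $\mathrm{ref}(H)\le V^{O(1)}\,\mathrm{der}(\lfloor H^{1-1/(8s)}\rfloor)$.*

Before proving it, we record its consequence.

**Theorem 3.5** *For every bounded program, $cx\ge\mathrm{opt}$ can be derived from $P$ with $n^{O((\log\log n)^2)}$ cuts.*

**Proof.** Start with $H=n^2$, so that $\log H\le L$. Each application of Lemma 3.2 and Proposition 3.4 multiplies $\log H$ by at most $1-1/(8s)$. After $O(s\log L)$ applications we have $H<L^{80s}$. A further $O(s\log L)$ applications of Lemmas 3.2 and 3.3 reach $H=0$. Each application costs a factor $V^{O(1)}=n^{O(1)}$, and $s\log L=O((\log\log n)^2)$. ∎

## 4 Short relations and rounding

Throughout this section and the next, we fix a bounded program and an integer $H$ with $L^{80s}\le H\le n^2$. Let

$$R=H^{1/(4s)},\qquad h=\lceil H^{1/20}\rceil .$$

Since $s\ge20$, we have

$$R\ge L^{20},\qquad R^4\le h\le n^2,\qquad 4h^6R^s\le H/R.\tag{2}$$

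For the analysis only, replace each variable $x_i$ by $u_i$ copies with range $[0,1]$. We call the copies *items*. Item $g$ has the column $a_g$ and the cost $c_g$ of its variable. The set $\Omega$ of items has at most $n^2$ elements. For a vector $z$ indexed by items, we write $Az=\sum_gz_ga_g$ and $cz=\sum_gc_gz_g$.

For $S\subseteq\Omega$, let $\langle S\rangle=\{Az:z\in\{0,\pm1\}^S\}$. The set $S$ is *dissociated* if the $2^{|S|}$ vectors $Az$ with $z\in\{0,1\}^S$ are distinct. This forces $2^{|S|}\le V$. Moreover, a dissociated set $S$ remains dissociated when we add an item whose column is outside $\langle S\rangle$.

**Observation 4.1** *A dissociated set has fewer than $L$ items. If $S$ is a maximal dissociated subset of $F$, then $a_g\in\langle S\rangle$ for all $g\in F$.*

To *peel* a set $j$ times is to remove a maximal dissociated subset of what remains, $j$ times in succession. If an item survives, its column belongs to $\langle S\rangle$ for each of the $j$ removed sets $S$.

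### 4.1 Sheets

Let $F\subseteq\Omega$. A *short relation* on $F$ is a vector $z\in\mathbb Z^F$ with $Az=0$ and $\|z\|_1\le h$. Let $\Lambda(F)\subseteq\mathbb R^F$ be the linear span of the short relations. A *sheet* of $F$ is an affine space $z+\Lambda(F)$ with $z\in\mathbb Z^F$. On a sheet, $Ax$ is a constant integer vector.

We say that $T\subseteq F$ *absorbs* $F$ if, for every $g\in F$, there is a $z\in\mathbb Z^T$ with $Az=a_g$ and $\|z\|_1<h$. Sending $e_g$ to such a $z$ defines a linear map $\varphi:\mathbb R^F\to\mathbb R^T$. It maps integer vectors to integer vectors, and

$$x-\varphi(x)\in\Lambda(F),\qquad\|\varphi(x)\|_1\le h\|x\|_1\qquad\text{for all }x\in\mathbb R^F.\tag{3}$$

A maximal dissociated subset of $F$ absorbs $F$. Hence $\Lambda(F)$ has codimension at most $L$.

**Lemma 4.2** *Suppose that $T$ absorbs $F$ and $|T|\le L$. If a sheet of $F$ contains a point $x$ with $\|x\|_1\le L$, then it contains a vector $z\in\mathbb Z^T$ with $\|z\|_1\le2Lh^2$.*

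**Proof.** Write $x=z^0+v$ with $z^0$ integer and $v\in\Lambda(F)$. The space $\varphi(\Lambda(F))$ has dimension at most $L$, so $\varphi(v)=\sum_j\alpha_j\varphi(w^j)$ for at most $L$ short relations $w^j$. Let

$$z=\varphi(z^0)+\sum_j\lfloor\alpha_j\rfloor\varphi(w^j)=\varphi(x)-\sum_j(\alpha_j-\lfloor\alpha_j\rfloor)\varphi(w^j).$$

Then $z\in\mathbb Z^T$. By (3), it lies on the sheet of $x$, and $\|z\|_1\le Lh+Lh^2$. ∎

We next show that the relevant sheets can be enumerated at polynomial cost.

**Lemma 4.3** *Let $d$ be the codimension of $\Lambda(F)$. There are integer vectors $y^1,\dots,y^d$ orthogonal to $\Lambda(F)$, and positive integers $M_1,\dots,M_d$ with $\prod_j3M_j\le V^{47}$, such that:*

*(i) the sheets of $F$ are the sets on which $y^1x,\dots,y^dx$ take prescribed integer values;*

*(ii) if $\|x\|_1\le H$ and $y^1x,\dots,y^{j-1}x$ are prescribed, then $y^jx$ takes at most $M_j$ integer values.*

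**Proof.** Choose items $g_1,\dots,g_d$ whose unit vectors span a parallelepiped of maximum volume in $\mathbb R^F/\Lambda(F)$. Let $f=(f^1,\dots,f^d):\mathbb R^F\to\mathbb R^d$ give the coordinates in this basis. By Cramer's rule, $\|f^j\|_\infty\le1$. As $\Lambda(F)$ is rational, $\Gamma=f(\mathbb Z^F)$ is a lattice. It contains $\mathbb Z^d$, and its points correspond to the sheets. Let $\Delta=|\Gamma\cap[0,1)^d|$ be the index of $\mathbb Z^d$ in $\Gamma$.

Two integer vectors of $\ell_1$-norm at most $h/2$ with the same image under $A$ lie on the same sheet. Such vectors therefore occupy at most $V$ sheets. Put $\kappa=\lceil\sqrt h\rceil$, so that $L\kappa\le h/2$. The vectors $\sum_jn_je_{g_j}$ with $n_j\in\{0,\dots,\kappa-1\}$ lie on distinct sheets, so $\kappa^d\le V$. As $9H\le\kappa^{41}$, we get $(9H)^d\le V^{41}$.

Let $T$ be a maximal dissociated subset of $F$. By Lemma 4.2, each of the $\Delta$ sheets corresponding to $\Gamma\cap[0,1)^d$ contains a $z\in\mathbb Z^T$ with $\|z\|_1\le2Lh^2<\kappa^6$. Write $z=\sum_{j=0}^5\kappa^jz^j$ with $z^j\in\mathbb Z^T$ and $\|z^j\|_\infty<\kappa$. Each $z^j$ has norm at most $h/2$, and the sheets of the $z^j$ determine that of $z$. Thus $\Delta\le V^6$.

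The dual lattice of $\Gamma$ has index $\Delta$ in $\mathbb Z^d$. It therefore has a basis $w^1,\dots,w^d$ with $w^j_k=0$ for $k>j$, $w^j_j>0$, and $\prod_jw^j_j=\Delta$. The vectors $y^j=\sum_kw^j_kf^k$ are integer and satisfy (i).

Prescribing $y^1x,\dots,y^{j-1}x$ fixes $f^1x,\dots,f^{j-1}x$, and $|f^jx|\le H$. So (ii) holds with $M_j=3Hw^j_j$. Finally, $\prod_j3M_j=(9H)^d\Delta\le V^{47}$. ∎

### 4.2 Polytopes without integer points

The next lemma says that a polytope without integer points, of the kind that arises on a sheet, is almost constant outside a set of items that generates too little.

**Lemma 4.4** *Let $E$ be a sheet of $F$. Suppose that $Q=\{x\in E\cap[0,1]^F:cx\le\theta\}$ is nonempty and has no integer point. Then there are a dissociated set $T\subseteq F$ that does not absorb $F$, and a 0/1 vector $\bar x$, such that $W=\{g\in F:a_g\in\langle T\rangle\}$ satisfies*

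$$\sum_{g\in F\setminus W}|x_g-\bar x_g|\le h^6\qquad\text{for all }x\in Q.\tag{4}$$

**Proof.** Let $x^0$ be a vertex of $E\cap[0,1]^F$ minimizing $cx$. Let $\bar x$ be a nearest 0/1 vector, and put $\gamma=\theta-cx^0\ge0$. For $x\in Q$, let $Y(x)=\{i\in F:|x_i-x_i^0|\ge1/2\}$.

Call $g\in F$ *flexible* if, for some $x\in Q$, there are $h^5$ vectors $v\in\{0,\pm1\}^F$ with $Av=a_g$ whose supports are pairwise disjoint subsets of $Y(x)$ of size at most $L$. Each such $v$ satisfies $v-e_g\in\Lambda(F)$. Let $T$ be a maximal dissociated set of flexible items. Then $W$ contains every flexible item.

If we peel $Y(x)\setminus W$ a total of $h^5$ times, any survivor is flexible, which is impossible. Hence $|Y(x)\setminus W|\le Lh^5$. The point $x^0$ has at most $L$ fractional coordinates, and a vertex of $Q$ has at most $L+1$. At a vertex of $Q$, the left side of (4) is therefore at most $Lh^5+3L+1\le h^6$. Convexity gives (4).

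Now suppose that $T$ absorbs $F$, with map $\varphi$ as in (3). We construct an integer point of $Q$. By linear programming duality there is a reduced cost vector $\bar c$ such that $c-\bar c$ is orthogonal to $\Lambda(F)$ and

$$\sum_{i\in F}|\bar c_i|\,|x_i-x^0_i|=c(x-x^0)\le\gamma\qquad\text{for all }x\in Q.\tag{5}$$

*Step 1: choosing cheap disjoint vectors.* For $g\in T$, let $x^{(g)}\in Q$ be a point showing that $g$ is flexible. By (5), the supports of the $h^5$ vectors for $g$ have total $|\bar c|$-weight at most $2\gamma$. So at least half of them have weight at most $\varepsilon=4\gamma/h^5$.

From these cheap vectors, select $h^4+4Lh^2$ for each $g\in T$, with all selected supports pairwise disjoint. A greedy choice succeeds, because the selected supports contain at most $2L^2h^4<h^5/2$ items in total. For each $g$, call $4Lh^2$ of the selected vectors *switches*, and let $\bar v^g$ be the average of the other $h^4$. The point

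$$x^1=x^0+\frac1{2L}\sum_{g\in T}(x^{(g)}-x^0)$$

lies in $Q$ and satisfies $cx^1\le\theta-\gamma/2$. On the selected supports, its coordinates lie in $[1/(4L),\,1-1/(4L)]$.

*Step 2: setting the switches.* For each $g$, set the coordinates on the supports of its switches to 0 or 1, so that $2Lh^2$ of the switches can be added, and the other $2Lh^2$ can be subtracted, without leaving the cube. Let $\delta$ be the total change to $x^1$. Then $\|\delta\|_1\le4L^3h^2$ and $\|\varphi(\delta)\|_1\le4L^3h^3$. Put

$$x^2=x^1+\delta-\sum_{g\in T}\varphi(\delta)_g\,\bar v^g .$$

By (3), $x^2\in E$. The last sum vanishes on the switches and changes any other coordinate by at most $4L^3/h\le1/(4L)$. Hence $x^2\in[0,1]^F$.

*Step 3: rounding and correcting.* Keeping the switch coordinates fixed, move to a vertex $x^3$ of $E\cap[0,1]^F$ with $\bar cx^3\le\bar cx^2$. Round its at most $L$ fractional coordinates to get a 0/1 vector $x^4$ with $\bar cx^4\le\bar cx^3$.

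The difference $x^3-x^4$ lies on the sheet $E-x^4$. Lemma 4.2 gives $z\in\mathbb Z^T$ with $x^4+z\in E$ and $\|z\|_1\le2Lh^2$. For each $g\in T$, add or subtract $|z_g|$ of its switches, according to the sign of $z_g$. This turns $x^4$ into a 0/1 point $x^5\in E$.

As $x^1$ and $x^5$ both lie on $E$,

$$c(x^5-x^1)=\bar c(x^5-x^1)\le(4L^2h^2+4L^3h^3+2Lh^2)\,\varepsilon\le\gamma/2 .$$

The three terms account for $\delta$, the vectors $\bar v^g$, and the final correction. Thus $x^5\in Q$, a contradiction. ∎

We will use the lemma in a dual form.

**Corollary 4.5** *In the setting of Lemma 4.4, there are $\ell\in\mathbb R^F$ and $\mu\ge0$, with $\ell-\mu c$ orthogonal to $\Lambda(F)$, that have the following properties. Let $\sigma_g=1$ if $\ell_g<0$, and $\sigma_g=0$ otherwise. Then*

*(i) $\sum_{g\in F}|\ell_g|\,|x_g-\sigma_g|\le h^6$ for all $x\in Q$;*

*(ii) at most $2h^6$ items of $F\setminus W$ have $|\ell_g|\le1/2$.*

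**Proof.** Let $\psi(x)$ be the left side of (4). It is affine and nonnegative on $[0,1]^F$. Dualize the equations of $E$ and the constraint $cx\le\theta$ in the problem of maximizing $\psi$ over $Q$. This gives $\ell$ and $\mu$ of the required form, and a number $\ell_0$, such that $\ell x\le\ell_0$ on $Q$ and

$$\psi(x)\le h^6+\ell x-\ell_0\qquad\text{for all }x\in[0,1]^F.\tag{6}$$

The point $\sigma$ minimizes $\ell x$ over the cube, so $\ell\sigma\le\ell_0$. By (6), $\ell_0\le\ell\sigma+h^6$, which gives (i).

Let $Y$ be the set of items counted in (ii). Apply (6) to the point that equals $1-\bar x_g$ on $Y$ and $\sigma$ elsewhere. We get $|Y|\le h^6+|Y|/2$, which gives (ii). ∎

## 5 A tree of containers

A set of items, or a vector indexed by items, is *symmetric* if it treats all copies of a variable alike. If $F$ is symmetric, then so is every vector orthogonal to $\Lambda(F)$, because $e_g-e_{g'}$ is a short relation for copies $g,g'$ of one variable.

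A *container* is a pair $(F,\tau)$, where $F\subseteq\Omega$ and $\tau\in\{0,1\}^{\Omega\setminus F}$ are symmetric. It describes a face of $[0,1]^\Omega$, and the distance to this face is

$$\mathrm{dist}_{F,\tau}(x)=\sum_{g\notin F}|x_g-\tau_g|.$$

For a set $G$ of items and a sheet $E$ of $G$, define

$$Q(G,E)=\{x\in E\cap[0,1]^G:\ cx\le cz-1\ \text{ for all }z\in E\cap\{0,1\}^G\}.$$

If this set is nonempty, it has the form required in Lemma 4.4. When $E$ has no 0/1 point, take $\theta$ sufficiently large. Let $D=\lceil8L^4H/R\rceil$.

**Theorem 5.1** *There is a rooted tree with at most $LV^2$ nodes, all of depth less than $L$, with the following properties.*

*(i) Each node carries a container $(F,\tau)$ and a symmetric set $G\subseteq F$ with $|F\setminus G|\le D$. At the root, $F=\Omega$.*

*(ii) Consider any node. Let $x\in[0,1]^\Omega$ satisfy $\|x\|_1\le H$ and $x_G\in Q(G,E)$ for some sheet $E$ of $G$. Then the node has a child whose container $(F',\tau')$ satisfies*

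$$\mathrm{dist}_{F',\tau'}(x)\le\mathrm{dist}_{F,\tau}(x)+D.$$

We first show how the tree gives a cutting plane proof.

**Proof of Proposition 3.4.** Identify a point $x\in P_H$ with the point of $[0,1]^\Omega$ that gives each copy of variable $i$ the value $x_i/u_i$. This preserves $Ax$, $cx$ and $\|x\|_1$. By symmetry, each function $\mathrm{dist}_{F,\tau}$, and each form $y^j$ of Lemma 4.3 for a symmetric set, becomes an affine function of the original variables with integer coefficients.

Start from $P_H\cap\{cx\le\theta\}$, where $\theta<\mathrm{opt}$. We process the nodes in order of decreasing depth. For a node of depth $j$ we derive

$$\mathrm{dist}_{F,\tau}(x)\ge jD+1.\tag{7}$$

At the root this is $0\ge1$.

To derive (7), sweep $\mathrm{dist}_{F,\tau}$ over $0,\dots,jD$. In each slice, enumerate the forms of Lemma 4.3 for $G$, at the cost of a factor $V^{47}$. Now $x_G$ lies on a fixed sheet $E$, and $t=Ax_G$ is a fixed integer vector.

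Let $I$ be the set of variables whose copies lie outside $G$. Then $A_Ix_I=b-t$, and $x_I$ is within $\ell_1$-distance $jD+D\le LD$ of a fixed vertex of its box. By Observation 3.1, we derive $c_Ix_I\ge\mathrm{opt}_I(b-t)$ with $\mathrm{der}(LD)$ cuts.

Suppose that a point $x$ remains. Then $\mathrm{opt}_I(b-t)$ is finite, and every $z\in E\cap\{0,1\}^G$ satisfies

$$cz\ge\mathrm{opt}-\mathrm{opt}_I(b-t)\ge\theta+1-c_Ix_I\ge cx_G+1 .$$

Thus $x_G\in Q(G,E)$. By Theorem 5.1(ii), $x$ violates inequality (7) of some child, which has already been derived. So no point remains.

The whole refutation uses $V^{O(1)}\mathrm{der}(LD)$ cuts. By (2), $LD\le9L^5H/R\le H/\sqrt R=H^{1-1/(8s)}$. ∎

The rest of this section proves Theorem 5.1.

### 5.1 Candidate sets and a random sample

Let $G$ be a symmetric set of items. Call a sheet $E$ of $G$ *active* if $Q(G,E)$ contains a point of $\ell_1$-norm at most $H$. By Lemma 4.3, $G$ has at most $V^{47}$ active sheets.

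For each such pair $(G,E)$, fix once and for all the objects $T,W,\ell,\mu,\sigma$ of Lemma 4.4 and Corollary 4.5. For $k=0,\dots,s$, let

$$\rho_k=\tfrac12R^{-k},\qquad W_k=\{g\in W:|\ell_g|\le\rho_k\}.$$

The sets $W_k$ and the vector $\sigma$ are symmetric. An item of $G\setminus W_k$ either has $|\ell_g|>\rho_k$ or is counted in Corollary 4.5(ii). Therefore, by (2),

$$\sum_{g\in G\setminus W_k}|x_g-\sigma_g|\le h^6/\rho_k+2h^6\le H/R\qquad\text{for all }x\in Q(G,E).\tag{8}$$

As $E$ is active, it follows that $O_k=\{g\in G\setminus W_k:\sigma_g=1\}$ has at most $2H$ items.

When we compare two active sheets $E'$ and $E''$ of $G$, we mark their objects with primes. For $1\le k',k''\le s$, their *conflict set* is

$$X=\{g\in G:\ |\ell'_g|>\rho_{k'-1}\}\ \cap\ \{g\in G:\ g\in W''_{k''}\ \text{ or }\ \sigma''_g\ne\sigma'_g\}.\tag{9}$$

We now define *candidates* recursively. The only candidate of depth 0 is $\Omega$. If $F$ is a candidate of depth $j$ and $S\subseteq F$ is dissociated, put

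$$F[S]=\{g\in F:a_g\in\langle S\rangle\}.$$

The sets $W_0,\dots,W_s$ of all active sheets of $F[S]$ are candidates of depth $j+1$.

For each candidate $F$ of depth less than $L$ and each dissociated $S\subseteq F$, the following are *test sets*: the set $F\setminus F[S]$, and all the sets $O_k$ and conflict sets of active sheets of $F[S]$. There are at most $V^L$ choices of $S$. So one candidate produces at most $V^{2L}$ candidates and at most $V^{2L}$ test sets. In total there are at most $2^{3L^3}$ test sets.

**Lemma 5.2** *Let $p=R/H$. There is a set $J\subseteq\Omega$ such that every test set $Y$ satisfies*

$$p|Y|\le2|Y\cap J|+L^4\qquad\text{and}\qquad|Y\cap J|\le6p|Y|+L^4.\tag{10}$$

**Proof.** Put each item in $J$ independently with probability $p$. The first inequality can fail only if $p|Y|>L^4$. By the Chernoff bounds, it then fails with probability at most $e^{-L^4/8}$, and the second fails with probability at most $2^{-L^4}$. A union bound over the test sets completes the proof. ∎

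Fix such a set $J$. It need not be symmetric, as it is used only to select containers. Note that $|O_k\cap J|\le13R$ for every test set $O_k$.

### 5.2 Construction of the tree

For $0\le j\le L$, let $q_j=2(L-j)$ and $h_j=30LR(L-j)$. We measure a set $F$ at depth $j$ by the size of

$$U_j(F)=\{Az:\ z\in\mathbb Z^{F\cap J},\ 0\le z_g\le q_j\text{ for all }g,\ \|z\|_1\le h_j\}.$$

By (2), $2L^2h_0<h$. In particular, $1\le|U_j(F)|\le V$.

Consider a node of depth $j<L$ with container $(F,\tau)$, where $F$ is a candidate of depth $j$. Choose a maximal dissociated subset $S$ of $F\cap J$, and let $G=F[S]$. Then $G\cap J=F\cap J$. The test set $F\setminus G$ misses $J$, so (10) gives

$$|F\setminus G|\le L^4H/R.\tag{11}$$

**Lemma 5.3** *For every active sheet of $G$ and every $k\in\{0,\dots,s\}$, we have $|U_{j+1}(W_k)|\le\frac12|U_j(F)|$. Moreover, some $k\in\{1,\dots,s\}$ satisfies*

$$|U_{j+1}(W_{k-1})|^2\le|U_j(F)|\cdot|U_{j+1}(W_k)|.\tag{12}$$

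**Proof.** Let $U=U_{j+1}(W_k)$. For $g\in S$, both $U$ and $a_g+U$ are subsets of $U_j(F)$. Suppose that they intersect for every $g\in S$. Then each column of $S$ is an integer combination of columns of $W$, with coefficients of $\ell_1$-norm at most $2h_0$.

The columns of $W$ lie in $\langle T\rangle$, and those of $G$ lie in $\langle S\rangle$. So every column of $G$ is an integer combination of columns of $T$ of norm at most $2L^2h_0<h$. This says that $T$ absorbs $G$, contrary to Lemma 4.4. The first claim follows.

The numbers $t_k=\log(|U_j(F)|/|U_{j+1}(W_k)|)$ therefore lie in $[1,L)$. As $2^s\ge L$, some $k\ge1$ has $t_k\le2t_{k-1}$. This is (12). ∎

For each active sheet $E$ of $G$, fix an index $k$ satisfying (12), and call $\mu/\rho_k$ the *slope* of $E$. Peel $W_k\cap J$ a total of $L^3$ times, and let $B$ be the union of the removed sets. Then $|B|\le L^4$. The *cell* of $E$ is

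$$C(E)=q_j\sum_{g\in O_k\cap J}a_g\;+\;\sum_{g\in B}a_g\;+\;U_{j+1}(W_k).$$

We have $q_j=q_{j+1}+2$ and $13Rq_j+L^4\le30LR=h_j-h_{j+1}$. Hence every point of $C(E)$ is $Az$ for some $z\in\mathbb Z^{G\cap J}$ such that

$$0\le z\le q_j,\qquad\|z\|_1\le h_j,\qquad z_g=q_j\sigma_g\ \text{ if }g\notin W_k,\qquad1\le z_g\le q_j-1\ \text{ if }g\in B.\tag{13}$$

In particular, $C(E)\subseteq U_j(F)$. The next lemma shows that sheets whose cells meet can share a container.

**Lemma 5.4** *Let $E'$ and $E''$ be active sheets of $G$, possibly equal, with chosen indices $k'$ and $k''$. Suppose that their cells intersect, and that the slope of $E'$ is at most that of $E''$. Then*

$$\sum_{g\in G\setminus W'_{k'-1}}|x_g-\sigma'_g|\le7L^4H/R\qquad\text{for all }x\in Q(G,E'').\tag{14}$$

**Proof.** Let $\alpha=\ell'/\rho_{k'}$ and $\beta=\ell''/\rho_{k''}$. Then $|\alpha_g|\le1$ on $W'_{k'}$ and $|\beta_g|\le1$ on $W''_{k''}$. On $\Lambda(G)$, each of these forms equals $c$ times the slope of its sheet. So there is an $\eta\in[0,1]$ with

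$$\alpha w=\eta\,\beta w\qquad\text{for all }w\in\Lambda(G).\tag{15}$$

Represent a common point of the cells by vectors $z'$ and $z''$ as in (13). Then $w=z''-z'$ is a short relation with $\|w\|_1\le2h_0$. For $g\in(G\cap J)\setminus W''_{k''}$ we have $\beta_gw_g=\beta_g(q_j\sigma''_g-z'_g)\le0$. Hence $\beta w\le2h_0$, and so $\alpha w\le2h_0$.

For $g\in(G\cap J)\setminus W'_{k'}$ we have $\alpha_gw_g=|\alpha_g|\,|z''_g-q_j\sigma'_g|$. The items of $W'_{k'}$ contribute at least $-2h_0$ to $\alpha w$. Therefore

$$\sum_{g\in(G\cap J)\setminus W'_{k'}}|\alpha_g|\,|z''_g-q_j\sigma'_g|\le4h_0=120L^2R.\tag{16}$$

Let $X$ be the conflict set (9). Its items have $|\alpha_g|>R$, so they lie outside $W'_{k'}$. An item of $(X\cap J)\setminus W''_{k''}$ has $z''_g=q_j\sigma''_g\ne q_j\sigma'_g$, and contributes more than $R$ to (16). There are thus at most $120L^2$ such items.

We claim that $X\cap J\cap W''_{k''}\subseteq B''$. Suppose that an item $g$ of the former set survived the peeling, and let $S^*$ be one of the $L^3$ removed sets. Then $a_g=Av$ for some $v\in\{0,\pm1\}^{S^*}$. The short relation $e_g-v$ is supported on $W''_{k''}$, so (15) gives $|\alpha(e_g-v)|\le L+1$. It follows that

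$$\sum_{i\in S^*\setminus W'_{k'}}|\alpha_i|\ge R-(L+1)-L\ge R/2 .$$

By (13), $|z''_i-q_j\sigma'_i|\ge1$ for $i\in B''$. The $L^3$ disjoint sets $S^*$ therefore contribute at least $L^3R/2$ to (16). This is a contradiction, and the claim follows.

We conclude that $|X\cap J|\le120L^2+L^4\le2L^4$. By (10), $|X|\le5L^4H/R$.

The items in (14) are of three kinds. Those with $|\ell'_g|\le\rho_{k'-1}$ lie outside $W'$, and there are at most $2h^6\le H/R$ of them by Corollary 4.5(ii). Those in $X$ contribute at most $|X|$. The others lie outside $W''_{k''}$ and have $\sigma'_g=\sigma''_g$, so they contribute at most $H/R$ by (8). Adding the three bounds gives (14). ∎

**Proof of Theorem 5.1.** We build the tree from the root, where $F=\Omega$. At a node as above, scan the active sheets of $G$ in order of nondecreasing slope. Select a sheet if its cell is disjoint from the cells of all sheets selected earlier.

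Each selected sheet, with its chosen index $k$, gives a child with container $(W_{k-1},\tau')$. Here $\tau'$ equals $\tau$ outside $F$, equals 0 on $F\setminus G$, and equals $\sigma$ on $G\setminus W_{k-1}$. The set $W_{k-1}$ is a candidate of depth $j+1$.

By Lemma 5.3, a node of depth $j$ has $1\le|U_j(F)|\le V/2^j$. So all depths are less than $L$, and the construction is defined at every node. The selected cells are disjoint subsets of $U_j(F)$, and $|C(E)|=|U_{j+1}(W_k)|$. Hence (12) gives

$$\sum_{\text{children}}|U_{j+1}(W_{k-1})|^2\le|U_j(F)|\sum_{E\text{ selected}}|C(E)|\le|U_j(F)|^2 .$$

By induction, the numbers $|U_j(F)|^2$ at depth $j$ sum to at most $V^2$. Each depth thus has at most $V^2$ nodes. Property (i) follows from (11).

For (ii), the sheet $E$ containing $x_G$ is active. Its cell meets that of a selected sheet $E'$ of no greater slope, possibly $E$ itself. For the child of $E'$, (11) and Lemma 5.4 give

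$$\mathrm{dist}_{F',\tau'}(x)\le\mathrm{dist}_{F,\tau}(x)+L^4H/R+7L^4H/R\le\mathrm{dist}_{F,\tau}(x)+D .$$

This proves (ii). ∎

This completes the proofs of Proposition 3.4 and Theorem 3.5.

## 6 Unbounded variables

The polyhedron $K(n,r)$ is unbounded, and a derivation may not assume artificial upper bounds. We obtain the bounds we need from a second scaling argument, which uses the digits 1 and 2 in place of 0 and 1.

In this section $P$ is as in Theorem 2.4, except that we allow $\|b\|_\infty\le n^{O(1)}$. As $m$ is fixed, all subdeterminants of its defining system, including the right-hand side, are $n^{O(1)}$.

**Lemma 6.1** *Let $c\ge0$ be an integer vector of encoding length $n^{O(1)}$, and let $M\le n^{O(1)}$ be a nonnegative integer. Suppose that $cz>\theta$ for all $z\in P\cap\mathbb Z^N$. Let*

$$P'=\Big\{x\in P:\sum_{i:\,c_i>0}x_i\le M\Big\}.$$

*Then $P'\cap\{cx\le\theta\}$ can be refuted with $n^{O((\log\log n)^2)}$ cuts.*

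**Proof.** Assume that $P'\ne\emptyset$. Let $Z$ be the set of variables that are unbounded on $P'$, and let $I$ be the set of the others. For $i\in Z$ we have $c_i=0$ and $u_i=\infty$. Adding recession directions of $P'$ gives an integer vector $y\ge0$ with $Ay=0$ and support $Z$.

Each variable of $I$ attains its maximum over $P'$ at a vertex. By Cramer's rule, these variables are bounded by a positive integer $M'\le n^{O(1)}$. Enumerate the entries of $t=A_Ix_I$, at polynomial cost. There are two cases.

*Case 1: $b-t$ is not an integer combination of the columns of $A_Z$.* By [22, Corollary 4.1a], there is a vector $\lambda$ such that $\lambda A_Z$ is integer and $\lambda(b-t)$ is not. The cut $\lambda A_Zx_Z\ge\lceil\lambda(b-t)\rceil$ refutes the slice.

*Case 2: $b-t=A_Zz$ for an integer vector $z$.* After adding a multiple of $y$, we may assume that $z\ge0$. Then every integer solution of

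$$A_Ix_I=t,\qquad0\le x_i\le\min\{u_i,M'\}\quad(i\in I)$$

extends to an integer point of $P$ of the same cost. This program therefore has optimal value greater than $\theta$. It is a bounded program once $n$ is replaced by a suitable $n^{O(1)}$. Theorem 3.5 and Observation 2.2 refute the slice. ∎

**Proof of Theorem 2.4.** If $P$ has no integer point, apply Lemma 6.1 with $c=0$ and $M=\theta=0$. So assume that it has one.

The integer hull of $P$ has a description by inequalities of encoding length $n^{O(1)}$ [22, Corollary 17.1a]. By linear programming duality and Carathéodory's theorem, any valid inequality is implied by at most $N$ of them. It is thus enough to derive $cx\ge\omega$, where $c$ is an integer vector of encoding length $n^{O(1)}$ and $\omega=\min\{cz:z\in P\cap\mathbb Z^N\}$ is finite.

The polyhedron $P$ and its integer hull have the same recession cone, so $cx$ is bounded below on $P$. Hence there is a rational vector $\lambda$ of polynomial encoding length with $(c-\lambda A)_i\ge0$ whenever $u_i=\infty$. Replace $c$ by $c-\lambda A$ and clear denominators. Then replace $x_i$ by $u_i-x_i$ for each bounded variable of negative cost. These changes give an equivalent task with $c\ge0$.

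The coordinates of the vertices of the integer hull are at most $N+1$ times the largest subdeterminant of the system [22, Theorem 17.1]. So there is an integer $M_0\le n^{O(1)}$ such that every nonnegative objective has an optimal integer solution of $\ell_1$-norm at most $M_0$.

Define $c^0=c$ and

$$c^{k+1}_i=\begin{cases}\lfloor(c^k_i-1)/2\rfloor&\text{if }c^k_i>0,\\[2pt]0&\text{if }c^k_i=0.\end{cases}$$

The sequence reaches 0 after $n^{O(1)}$ steps. The vector $d^k=c^k-2c^{k+1}$ has entries 1 or 2 on the support of $c^k$, and vanishes elsewhere. Let $\omega_k$ be the integer optimum for $c^k$. Then $\omega_k\le2\omega_{k+1}+2M_0$.

We derive $c^kx\ge\omega_k$ in decreasing order of $k$, starting from the trivial inequality for $c^k=0$. Once $c^{k+1}x\ge\omega_{k+1}$ has been derived, $c^kx\ge2\omega_{k+1}$ is valid. Sweep $c^kx$ over the at most $2M_0$ integers $v$ with $2\omega_{k+1}\le v<\omega_k$. On each slice,

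$$\sum_{i:\,c^k_i>0}x_i\le d^kx=v-2c^{k+1}x\le2M_0,$$

so Lemma 6.1 refutes it. The total number of slices is polynomial, and the theorem follows. ∎

## 7 Replacing master cuts in general integer programs

Each master polyhedron is the integer hull of a system (1) with polynomially many variables. This includes the $m$-row MEP of [10], whose columns are all the vectors of $\{-n,\dots,n\}^m$ and whose right-hand side lies in the same set.

**Corollary 7.1** *Every valid inequality for $K(n,r)$, where $0\le r\le n$, can be derived from its linear relaxation with $n^{O((\log\log n)^2)}$ CG cuts. The same holds for the Master Cyclic Group and Master Knapsack Polyhedra of order $n$, and for the $m$-row MEP when $m$ is fixed.*

Now let $P$ be the relaxation of an arbitrary pure integer program. Let $w_1,\dots,w_q$ be affine functions with integer coefficients that are nonnegative on $P$. They may be variables, or slacks of constraints or of earlier cuts. Suppose that $\sum_ja_jw_j=r$ holds on $P$, where the $a_j$ and $r$ are integers with $|a_j|\le n$ and $0\le r\le n$. If $\pi x+\rho y\ge\pi_o$ is valid for $K(n,r)$, we call

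$$\sum_{j:\,a_j>0}\pi_{a_j}w_j+\sum_{j:\,a_j<0}\rho_{-a_j}w_j\ge\pi_o$$

a *master cut of order $n$* for $P$.

**Theorem 7.2** *Every master cut of order $n$ for a pure integer program can be derived with $n^{O((\log\log n)^2)}$ CG cuts. The bound does not depend on the dimension of the program, on its other data, or on $q$.*

**Proof.** The map given by $x_i=\sum_{j:a_j=i}w_j$ and $y_i=\sum_{j:a_j=-i}w_j$ has integer coefficients. It sends $P$ into the linear relaxation of $K(n,r)$. Apply Corollary 7.1 and Observation 2.2. ∎

Cyclic group cuts of order $n$ are covered as well. They come from an integer row $\sum_iix_i-ny=r$ with $x\ge0$ and $0<r<n$, where $y$ is not assumed to be nonnegative. One CG cut gives $y\ge0$, and the group cut is then a master cut.

Lower bounds for CG cuts therefore transfer to master cuts. Pudlák [19] gave infeasible 0/1 systems of polynomial size in $p$ variables whose refutations need $2^{p^\epsilon}$ CG cuts, for a constant $\epsilon>0$. By Theorem 7.2, they still need $2^{(1-o(1))p^\epsilon}$ cuts if all master cuts of order up to $2^{p^\epsilon/\log^3p}$ are allowed.

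Theorem 2.4 also applies to the semantic inference rule studied in [13, 17]. Adding slack variables and using Observation 2.2 gives the following.

**Corollary 7.3** *Fix $m$. Consider $m$ inequalities in at most $n$ binary variables, with integer coefficients and right-hand sides of absolute value at most $n$. Every inequality satisfied by all their 0/1 solutions can be derived from them and $0\le x\le1$ with $n^{O((\log\log n)^2)}$ CG cuts.*

Finally, a classical example shows that the bound in Corollary 7.1 cannot be sublinear.

**Example 7.4** *Let $n=4k$ and $r=2k$. The inequality $\sum_i\min\{i,n-i\}(x_i+y_i)\ge r$ is valid for $K(n,r)$, because the distance to the nearest multiple of $n$ is subadditive. Consider the triangle with vertices $(0,0)$, $(0,1)$ and $(k,1/2)$ in the $(\xi,\eta)$-plane. The map*

$$x_1=2k(1-\eta)-\xi,\qquad y_1=2k\eta-\xi,\qquad x_n=\eta,$$

*with all other coordinates zero, sends it into the relaxation of $K(n,r)$. It turns the inequality into $\xi\le0$, which is known to need at least $k$ rounds of CG cuts on this triangle [22, Chapter 23]. So the original inequality needs at least $n/4$ cuts.*

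## 8 Conclusion

We showed that $n^{O((\log\log n)^2)}$ CG cuts derive any valid inequality of a pure integer program with a fixed number of equations, when the number of variables and the data are bounded by $n$. For integer rows, this limits how much a master polyhedron of order $n$ can shorten a cutting plane proof.

We did not obtain a polynomial bound, and we know of no superpolynomial lower bound. Our argument falls back on halving once $H<2^{O((\log\log n)^2)}$, so a substantial improvement would need a new idea for small $H$. Our results also do not cover continuous variables, or the interpolated cuts of [9] applied to rows with large denominators. It would be interesting to know what the corresponding statement is for mixed-integer rounding in those settings.
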